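# The Critical Damping of Modified Iterative Runge-Kutta-Type Methods for Nonlinear Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified Runge-Kutta-type iteration of Pornsawad and Böckmann combines a step of length $\tau_k$ with a pull of strength $\alpha_k=1/\tau_k$ towards an a priori guess. We show that this coupling is critical. The setting is local: the Fréchet derivative is bounded, the tangential cone constant is small, the parameters $\alpha_k\to0$ and $\tau_k\to\infty$ vary slowly, and the Runge-Kutta method is strictly stable on the negative real axis, including infinity. If $\alpha_k\tau_k\to0$, the iteration converges to the solution nearest to the guess. If $\alpha_k\tau_k$ is of order one, it converges when the derivative is uniformly continuous, and it can fail when the derivative is only continuous. If $\alpha_k\tau_k\to\infty$, it is unstable for a quadratic operator. The cause is an error term of exact worst-case order $\sqrt{\alpha_k\tau_k}$. Moving the damping inside the Runge-Kutta solve removes this term.

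*Keywords:* Nonlinear ill-posed problems, Runge-Kutta methods, Regularization methods, Tangential cone condition, Damping

*AMS Classification:* 65J15, 65J22, 47J06

## 1. Introduction

Let $F:\mathcal D(F)\subset X\to Y$ be a Fréchet differentiable operator between real Hilbert spaces. We seek a solution $w_*$ of the ill-posed equation
$$F(w)=g \tag{1}$$
from data $g^\varepsilon$ with
$$\|g^\varepsilon-g\|\le\varepsilon. \tag{2}$$
For a Runge-Kutta (RK) method with matrix $A$ and weights $b$, put $\varphi(z)=b^T(I+zA)^{-1}\mathbf 1$. With $S_k=F'(w_k)$, $Z_k=\tau_kS_k^*S_k$ and an a priori guess $\zeta$, consider
$$w_{k+1}=w_k+\tau_k\varphi(Z_k)S_k^*\big(g^\varepsilon-F(w_k)\big)-\alpha_k(w_k-\zeta). \tag{3}$$
The dependence of $w_k$ on the data is suppressed.

For $\alpha_k=0$ this is the RK-type family of [1], which contains the Levenberg-Marquardt method. See [12] for linear problems. For $\varphi=1$ and $\tau_k=1$ it is Scherzer's modified Landweber iteration [13]. The use of such a term to select the nearest solution goes back to Halpern's fixed point iteration [2].

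Pornsawad and Böckmann [9] introduced (3) with $\alpha_k=1/\tau_k$. Their convergence argument under the tangential cone condition of [3] uses both $\sum\tau_k^{-1}<\infty$ and bounded $\tau_k$, which exclude each other. Their rate analysis takes $\tau_k=(k+l_0)^\psi$ with $0<\psi<1$, and needs a Lipschitz derivative and a source condition. A continuous version and logarithmic source conditions were studied later in [11] and [10]. No result of these papers is used below.

For undamped methods with growing steps, optimal rates are known under structural conditions on $F'$ [4, 6]. Under the tangential cone condition, rates are known for the iteratively regularized Gauss-Newton method [5] and for a Newton method with damped inner Landweber steps of bounded length [8]. For the former method, [7] gives subsequential convergence without a source condition. These results do not describe how an additive damping term interacts with unbounded steps.

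In this paper we ask whether the reciprocal step size is the right amount of damping. Linear problems give no indication, since for them (3) converges whatever the size of $\alpha_k\tau_k$ (Remark 1). For nonlinear problems we assume the stability condition (5), the parameter condition (8) and the tangential cone condition (11) with a small constant. For $w_0$ and $\zeta$ close to $w_*$ the answer is as follows.

- If $\alpha_k\tau_k\to0$, then (3) with a priori stopping is a regularization method. No source condition or null space condition is needed (Theorem 1).
- If $\alpha_k\tau_k$ is of order one, as in [9], the same holds for uniformly continuous $F'$ (Theorem 1). It fails for a $C^1$ operator, even with exact data (Theorem 3).
- If $\alpha_k\tau_k\to\infty$, there is a quadratic operator for which the iterates leave a fixed ball from initial guesses arbitrarily close to $w_*$ (Theorem 4).

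We also show that the variant
$$w_{k+1}=w_k+\varphi(Z_k)\Big[\tau_kS_k^*\big(g^\varepsilon-F(w_k)\big)-\alpha_k(w_k-\zeta)\Big] \tag{4}$$
has no such threshold. It requires the same linear solve as (3). The position of the damping term is taken from the iteratively regularized Gauss-Newton method, which is (4) with $\varphi(z)=1/(1+z)$ and $\alpha_k=1$.

Section 2 contains the convergence analysis. Section 3 gives rates and a matching lower bound for the term $\sqrt{\alpha_k\tau_k}$. The two counterexamples are constructed in Section 4.

## 2. Convergence Analysis

Let $R(z)=1-z\varphi(z)$, the stability function evaluated at $-z$. Throughout we assume
$$\varphi(0)=1,\qquad I+zA\text{ is invertible for }z\ge0,\qquad |R(z)|<1\text{ for }0<z\le\infty. \tag{5}$$
This covers the implicit Euler (Levenberg-Marquardt), Radau and Lobatto IIIC methods. Put $R_\infty=R(\infty)$ and $\omega=1-R_\infty>0$. The letter $c$ denotes positive constants that depend only on the RK method. Since $\varphi$ is rational,
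$$c^{-1}\le(1+z)\varphi(z)\le c,\qquad |R(z)-R_\infty|\le\frac c{1+z},\qquad z\ge0. \tag{6}$$
Moreover $\inf R>-1$. Hence there is $\kappa\in(0,1)$ such that, for small $\alpha>0$, both $M=R-\alpha$ and $M=R-\alpha\varphi$ satisfy
$$|M(z)|\le1-\kappa\,\frac{\alpha+z}{1+z},\qquad z\ge0. \tag{7}$$

Put $\beta_k=\alpha_k/\tau_k$. We always assume that, for some $0<\vartheta\le1$,
$$1>\alpha_k\downarrow0,\qquad 0<\tau_k\uparrow\infty,\qquad \beta_k/\beta_{k+1}=1+O(\alpha_k^{1+\vartheta}). \tag{8}$$
Examples are the *power laws* $\tau_k=(k+l_0)^\psi$, $\alpha_k=\tau_k^{-p}$ with $l_0\ge2$, $p,\psi>0$ and $p\psi<1$. The choice in [9, Section 3] is $p=1$.

By (8), $\alpha_{k+1}^{-1}-\alpha_k^{-1}\to0$. Thus $\sum\alpha_k=\infty$, the numbers $N_m=\lceil1/\alpha_m\rceil$ are $o(m)$, and
$$\alpha_k/\alpha_m=1+O(\alpha_m^\vartheta),\qquad\tau_k/\tau_m=1+O(\alpha_m^\vartheta)\qquad\text{for }|k-m|\le2N_m. \tag{9}$$
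We also use the implication
$$t_{k+1}=(R_\infty+o(1))t_k+\delta\alpha_k\quad\Longrightarrow\quad t_k/\alpha_k\to\delta/\omega. \tag{10}$$
Indeed, $s_k=t_k/\alpha_k-\delta/\omega$ satisfies $s_{k+1}=(R_\infty+o(1))s_k+o(1)$, and $|R_\infty|<1$.

On the closed ball $B_{2\rho}(w_*)\subset\mathcal D(F)$ we require, with $\eta\le1/2$,
$$\|F(\tilde w)-F(w)-F'(w)(\tilde w-w)\|\le\eta\|F(\tilde w)-F(w)\|,\qquad\|F'(w)\|\le L. \tag{11}$$
Consequently
$$(1-\eta)\|F(\tilde w)-F(w)\|\le\|F'(w)(\tilde w-w)\|\le(1+\eta)\|F(\tilde w)-F(w)\|. \tag{12}$$
The letter $C$ denotes constants that depend only on the RK method, $L$, $\rho$ and the two parameter sequences. We write
$$K=F'(w_*),\qquad x=\zeta-w_*,\qquad\Phi(\beta)=\langle\beta(\beta+K^*K)^{-1}x,x\rangle\le\|x\|^2.$$
By (12), the solutions in the ball are its points in $w_*+\mathcal N(K)$. Hence $w_*$ is the one nearest to $\zeta$ exactly when $x\perp\mathcal N(K)$, that is, when $\Phi(\beta)\to0$ as $\beta\to0$.

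**Proposition 1.** Let (11) hold and let $w,\tilde w\in B_\rho(w_*)$. Then, for all $h\in X$,
$$\|F'(w)h\|\le(1+4\eta)\|F'(\tilde w)h\|+\frac3\rho\|F(w)-F(\tilde w)\|\,\|h\|. \tag{13}$$
If $F'$ has the modulus of continuity $\Omega$ on $B_{2\rho}(w_*)$, then for $0<s\le\rho$
$$\|F'(w)-K\|\le\frac{12L}\rho\|w-w_*\|+\frac{10}s\|F(w)-g\|+2\Omega(s). \tag{14}$$

**Proof.** For (13) we may assume $\|h\|=\rho$. Write $h=(\tilde w+h-w)-(\tilde w-w)$. By (12),
$$\|F'(w)h\|\le(1+\eta)\big(\|F(\tilde w+h)-F(\tilde w)\|+2\|F(\tilde w)-F(w)\|\big).$$
Applying (12) at $\tilde w$ and using $(1+\eta)/(1-\eta)\le1+4\eta$ gives (13).

For (14) let $e=w-w_*\ne0$, $\ell=\rho/\|e\|$, $\|h\|=s$ and $p=w_*+h$. Using (12) at $p$ and then at $w_*$, we get
$$\|F(p+e)-F(p)\|\le2\|F'(p)e\|\le\frac3\ell\|F(p+\ell e)-F(p)\|\le\frac{12Ls}\ell+6\|Ke\|.$$
Here $6\|Ke\|\le9\|F(w)-g\|$. The vector $(F'(w)-K)h$ differs from $[F(p+e)-F(p)]-[F(w)-g]$ by at most $2s\Omega(s)$. Division by $s$ yields (14). □

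In (3) the damping displaces the iterates by a multiple of $x$, which we split off. For (3) define
$$\gamma_0=0,\qquad\gamma_{k+1}=(R_\infty-\alpha_k)\gamma_k+\alpha_k,$$
so that $|\gamma_k|\le C\alpha_k$ by (10). For (4) put $\gamma_k=0$. In both cases let
$$u_k=w_k-w_*-\gamma_kx,\qquad\xi_k=F(w_*+\gamma_kx)-g-\gamma_kS_kx,$$
$$P_k=\tau_k\|S_ku_k\|^2,\qquad V_k=\|u_k\|^2+P_k.$$
Estimating the error and the weighted residual together is familiar from the Gauss-Newton theory [5, 7].

**Proposition 2.** There is $\eta_0>0$, depending only on the RK method, with the following property. Let (11) hold with $\eta\le\eta_0$, and consider either (3) with $\sup\alpha_k\tau_k<\infty$, or (4). There are $\delta_0>0$ and $k_0$, with the same dependence as $C$, such that if
$$\|w_0-w_*\|,\ \|\zeta-w_*\|\le\delta\le\delta_0\qquad\text{and}\qquad\varepsilon^2\le\delta^2\beta_N,$$
then $w_k\in B_\rho(w_*)$ and $V_k\le C\delta^2$ for $k\le N$. Moreover, for $k_0\le k<N$,
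$$V_{k+1}\le\Big(1-\frac\kappa2\alpha_k\Big)V_k+C\alpha_kf_k,\qquad f_k=\Phi(\beta_k)+\frac{\|\xi_k\|^2+\varepsilon^2}{\beta_k}. \tag{15}$$

**Proof.** For both methods $\tau_k(\gamma_k^2+\gamma_{k+1}^2)\le C\alpha_k$. Since $\|\xi_k\|\le2L|\gamma_k|\delta$, we have $f_k\le C\delta^2$ as long as $w_k$ lies in the ball.

We first prove (15) under the hypothesis $V_k\le C_1\delta^2$. The constants are chosen in the order $\eta_0$, $k_0$, $C_1$, $\delta_0\le1$. We drop the index $k$ where possible.

Put $\varrho=F(w_k)-g^\varepsilon-S(w_k-w_*)$. Both iterations can be written as
$$u_{k+1}=M(Z)u_k-\tau\varphi(Z)S^*\varrho+G(Z)x,\qquad|G(z)|\le\frac{C\alpha}{1+z}. \tag{16}$$
For (3) we have $M=R-\alpha$ and $G=\gamma_k(R-R_\infty)$. For (4) we have $M=R-\alpha\varphi$ and $G=\alpha\varphi$. Set
$$\hat P=\tau\|Su_{k+1}\|^2,\qquad\hat V=\|u_{k+1}\|^2+\hat P,$$
$$Q=\alpha\|u_k\|^2+P_k,\qquad\Psi=\langle\beta(\beta+S^*S)^{-1}x,x\rangle.$$

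For numbers with $0<\theta<1$ and $|M|\le1-\theta$, convexity gives $|Mu+f|^2\le(1-\theta)|u|^2+|f|^2/\theta$. We apply this in the spectral representation of $Z$, with $\theta=\kappa(\alpha+z)/(1+z)$ from (7) and with the weight $1+z$. Together with (6), this gives the first of the estimates
$$\hat V\le V_k-\kappa Q+c\tau\|\varrho\|^2+C\alpha\Psi,\qquad\hat P\le3P_k+c\tau\|\varrho\|^2+C\alpha\Psi. \tag{17}$$
The second follows by applying $Z^{1/2}$ to (16) and using $z/(1+z)^2\le1/(\alpha+z)$.

Next, (11) and (12) for the pair $w_k$, $w_*+\gamma_kx$ give
$$\|\varrho\|\le2\eta\|Su_k\|+\|\xi_k\|+\varepsilon.$$
By (12), the exact residual $r=F(w_k)-g$ satisfies
$$\tau\|r\|^2\le8P_k+C\alpha\delta^2. \tag{18}$$
From (13) we obtain the operator inequality
$$\beta+K^*K\le18\Big(1+\frac{\|r\|^2}{\rho^2\beta}\Big)(\beta+S^*S).$$
Taking inverses and using (18) and $\Phi\le\delta^2$, we find
$$\alpha\Psi\le18\big(\alpha+\rho^{-2}\tau\|r\|^2\big)\Phi(\beta)\le C\alpha\Phi(\beta)+C\delta^2P_k.$$
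If $\delta_0$ is small, (17) therefore becomes
$$\hat V\le V_k-(\kappa-c\eta_0)Q+C\alpha f_k,\qquad\hat P\le cQ+C\alpha f_k. \tag{19}$$
For $c\eta_0\le\kappa$ this shows $\|u_{k+1}\|^2\le(C_1+C)\delta^2$. Hence $w_{k+1}\in B_\rho(w_*)$ for small $\delta_0$.

It remains to pass from $\hat P$ to $P_{k+1}$. By (12),
$$\sqrt\tau\,\|F(w_{k+1})-F(w_k)\|\le2\sqrt{\hat P}+2\sqrt{P_k}+C\delta\sqrt\alpha.$$
Thus (13) yields
$$\sqrt{P_{k+1}}\le\sqrt{\frac{\tau_{k+1}}{\tau_k}}\Big[(1+4\eta)\sqrt{\hat P}+\frac{3\|u_{k+1}\|}\rho\Big(2\sqrt{\hat P}+2\sqrt{P_k}+C\delta\sqrt\alpha\Big)\Big].$$
For large $k_0$ and small $\delta_0$ the right-hand side is at most
$$\sqrt{\hat P}+c\eta_0\Big(\sqrt{\hat P}+\sqrt{P_k}+\sqrt{\alpha\hat V}\Big).$$
Squaring gives $P_{k+1}-\hat P\le c\eta_0(\hat P+P_k+\alpha\hat V)$. Since $\alpha V_k\le Q$, it follows from (19) that
$$V_{k+1}=\hat V+P_{k+1}-\hat P\le V_k-(\kappa-c\eta_0)Q+C\alpha f_k.$$
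Choosing $c\eta_0\le\kappa/2$ proves (15), with $C$ independent of $C_1$.

Finally, for $k<k_0$ each step satisfies $\|w_{k+1}-w_*\|\le C(\|w_k-w_*\|+\delta)$. Hence $V_k\le C_1\delta^2$ for $k\le k_0$ if $C_1$ is large. Since $f_k\le C\delta^2$, (15) propagates this bound up to $N$ after a further increase of $C_1$. □

**Theorem 1.** Let the assumptions of Proposition 2 hold, with $\delta_0$ sufficiently small, and let $k\le N$.

(i) The iterates of (3) satisfy
$$\|w_k-w_*\|\le C\Big(\sqrt{\Phi(\beta_k)}+\delta\sqrt{\alpha_k\tau_k}+\frac\varepsilon{\sqrt{\beta_k}}\Big). \tag{20}$$

(ii) If $F'$ is uniformly continuous on $B_{2\rho}(w_*)$, the middle term in (20) can be replaced by a null sequence independent of $\varepsilon$ and $g^\varepsilon$.

(iii) The iterates of (4) satisfy (20) with the middle term replaced by $\delta\sqrt{\beta_k}$.

Suppose that $w_*$ is the solution in the ball nearest to $\zeta$. Then in case (i) with $\alpha_k\tau_k\to0$, and in cases (ii) and (iii), $w_k\to w_*$ for exact data. For noisy data, $w_{N(\varepsilon)}\to w_*$ whenever $N(\varepsilon)\to\infty$ and $\varepsilon^2/\beta_{N(\varepsilon)}\to0$.

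**Proof.** We use a comparison argument. Let $\bar f_k\ge\delta^2\beta_k$ be such that $\bar f_k/\beta_k$ is nondecreasing. By (8), $\bar f_{k+1}\ge(1-\kappa\alpha_k/8)\bar f_k$ for $k\ge k_0$, after enlarging $k_0$. Starting from $V_k\le C\delta^2$ for $k\le k_0$, induction shows that
$$V_{k+1}\le(1-\kappa\alpha_k/4)V_k+C\alpha_k\bar f_k\quad(k\ge k_0)\qquad\Longrightarrow\qquad V_k\le C\bar f_k. \tag{21}$$

For (iii) we have $\xi_k=0$ and take $\bar f_k=\Phi(\beta_k)+\delta^2\beta_k+\varepsilon^2/\beta_k$.

For (i) we have $\|\xi_k\|^2/\beta_k\le C\delta^2\alpha_k\tau_k$ and add $\delta^2\alpha_k\tau_k$ to this $\bar f_k$. Then (20) follows from $\|w_k-w_*\|\le\sqrt{V_k}+C\delta\alpha_k$ and $\beta_k+\alpha_k^2\le C\alpha_k\tau_k$.

For (ii) note that
$$\|\xi_k\|\le|\gamma_k|\delta\big(\Omega(|\gamma_k|\delta)+\|S_k-K\|\big).$$
By (18), $\|F(w_k)-g\|\le C\tau_k^{-1/2}$. Thus (14) with $s=\min\{\rho,\tau_k^{-1/4}\}$ gives $\|S_k-K\|\le C\sqrt{V_k}+o(1)$. Since $\alpha_k\tau_k$ is bounded,
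$$\|\xi_k\|^2/\beta_k\le C\delta^2V_k+o_k$$
with a null sequence $o_k\ge0$ independent of the data. For small $\delta_0$ the first term is absorbed in (15), at the price of replacing $\kappa/2$ by $\kappa/4$. Let $v_k=0$ for $k\le k_0$, and afterwards
$$v_{k+1}=(1-\kappa\alpha_k/4)v_k+C\alpha_ko_k.$$
Then $v_k\to0$ because $\sum\alpha_k=\infty$. Applying (21) to $V_k-v_k$, with $\bar f_k$ as in (iii), proves (ii).

The convergence statements follow from $\Phi(\beta_k)\to0$. □

**Remark 1.** For linear $F$ we have $\xi_k=0$, $\Psi=\Phi(\beta_k)$ and $P_{k+1}=(\tau_{k+1}/\tau_k)\hat P$. The bound on $\alpha_k\tau_k$ is then never used, so the convergence statements hold for (3) with all parameters satisfying (8).

## 3. Convergence Rate Analysis

In this section we assume the Hölder-type source condition
$$\zeta-w_*=(K^*K)^\nu v,\qquad0<\nu\le1/2. \tag{22}$$

**Theorem 2.** Let $F$, $w_0$ and $\zeta$ be as in Theorem 1, and let (22) hold. Consider either (3) with $\alpha_k\tau_k=O(\beta_k^{2\nu})$, or (4). Then $\|w_k-w_*\|=O(\beta_k^\nu)$ for exact data. For noisy data, let $N$ be the first index with $\beta_N\le\varepsilon^{2/(2\nu+1)}$. Then
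$$\|w_N-w_*\|=O\big(\varepsilon^{2\nu/(2\nu+1)}\big)\qquad\text{as }\varepsilon\to0.$$

**Proof.** By (22), $\Phi(\beta)\le\beta^{2\nu}\|v\|^2$. By (8), $\beta_N\sim\varepsilon^{2/(2\nu+1)}$, so $\varepsilon^2\le\delta^2\beta_N$ for small $\varepsilon$. Both assertions follow from Theorem 1. □

For power laws the condition on (3) reads $\nu<1/2$ and $p\ge(1+2\nu)/(1-2\nu)$. We show next that the middle term in (20), which causes this restriction, is sharp.

To verify the tangential cone condition we use the following criterion. If
$$\|(F'(w)-K)h\|\le\tfrac\eta3\|Kh\| \tag{23}$$
for all $h$ and all $w$ in a convex set, then the first inequality in (11) holds there. Indeed, for $h=\tilde w-w$ its left-hand side is at most $\frac{2\eta}3\|Kh\|$, while $\|F(\tilde w)-F(w)\|\ge\frac23\|Kh\|$.

From now on the data are exact, $w_*=0$, $g=0$, and
$$T_k=\delta\alpha_k/\omega.$$

**Proposition 3.** Let $0<\eta\le1/2$ and $\delta>0$. For every sufficiently large $m$ there is a smooth map $F:\mathbb R^2\to\mathbb R^2$ with $F(0)=0$, satisfying (11) everywhere with $L=2$, for which the iterates of (3) with $w_0=\zeta=(\delta,0)$ obey
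$$\|w_m-w_*\|\ge c\,\eta\,\delta\sqrt{\alpha_m\tau_m}.$$
Moreover, (22) holds for every $\nu$ with $v=\zeta$.

**Proof.** Fix a smooth function $\chi$ that vanishes near $0$ and equals $1$ outside $(-\frac12,\frac12)$. Put $\lambda=\eta/(3\|\chi'\|_\infty)$, $\sigma=\sqrt{\beta_m}$ and
$$F(t,y)=\big(t,\ \sigma y-\lambda T_m\chi(t/T_m)\big).$$
Then $K=\operatorname{diag}(1,\sigma)$ and (23) holds.

Let $t_0=\delta$ and $t_{k+1}=(R(\tau_k)-\alpha_k)t_k+\delta\alpha_k$. This sequence does not depend on $m$, and $t_k\sim T_k$ by (10). For large $m$, each $t_k$ with $k\le m$ therefore either vanishes or satisfies $|t_k|\ge T_m/2$. The latter holds for $m-N_m\le k\le m$.

At all such points $F'=K$. Hence $w_k=(t_k,y_k)$, where, with $z_k=\tau_k\sigma^2\le\alpha_m$,
$$y_{k+1}=\big(1-\alpha_k-z_k\varphi(z_k)\big)y_k+z_k\varphi(z_k)\,\chi(t_k/T_m)\frac{\lambda T_m}\sigma.$$
For large $m$ the first factor is nonnegative, so $y_k\ge0$. During the last $N_m$ steps both $\alpha_k$ and $z_k\varphi(z_k)$ equal $\alpha_m(1+o(1))$, by (9). Thus
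$$y_m\ge\Big(\frac{1-e^{-2}}2+o(1)\Big)\frac{\lambda T_m}\sigma,\qquad\frac{T_m}\sigma=\frac\delta\omega\sqrt{\alpha_m\tau_m}.\qquad\square$$

Taking the direct sum with an injective compact operator on $\ell^2$ of norm at most one makes the example ill-posed. Consequently, the exact-data rate $O(\beta_k^\nu)$ for (3) holds *uniformly* over the problems of Theorem 1 with $L=2$, fixed $\eta,\rho,\delta>0$ and $\|v\|\le\delta$ if and only if $\alpha_k\tau_k=O(\beta_k^{2\nu})$.

The proof also explains the threshold. The damping keeps the residual at size $\delta\alpha_k$. A nonlinearity confined to smaller residuals then acts like a data error of size $\eta\delta\alpha_k$, which the iteration amplifies by $\beta_k^{-1/2}$.

## 4. Examples

The operator in Proposition 3 depends on $m$. We now construct fixed operators for which (3) fails. Let
$$X=Y=\mathbb R\times\ell^2,\qquad\sigma_n=4^{-n},\qquad K(t,y)=\big(t,(\sigma_ny_n)_{n\ge1}\big).$$
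The following description of one RK step is proved in the Appendix.

**Proposition 4.** Let $S(h_0,h)=(h_0,\,h_0a+Dh)$, where $a\in\ell^2$ and $D=\operatorname{diag}(D_n)$ is bounded. Let $r=(t,\,ta+q)$ and $E=|t|/\tau+\sum_n|a_nq_n|$. If $\|a\|$ and $1/\tau$ are sufficiently small, then $d=-\tau\varphi(\tau S^*S)S^*r$ has the components
$$d_0=-\omega t+O(E),\qquad d_n=-\tau D_n\varphi(\tau D_n^2)\big(q_n+O(|a_n|E)\big). \tag{24}$$
The smallness bounds and the implied constants depend only on the RK method.

If the first component of $\zeta$ is $\delta$, the first component of (3) thus satisfies
$$t_{k+1}=(R_\infty-\alpha_k)t_k+\omega T_k+O(E). \tag{25}$$

**Theorem 3.** Let $\alpha_k\tau_k$ lie between two positive constants, and let $0<\eta\le1/2$. There is a continuously differentiable operator $F$ on $B_1(0)$ that satisfies (11), has compact injective derivatives, and has the unique zero $0$, with the following property. For no $\delta\in(0,1)$ do the exact-data iterates of (3) with $w_0=\zeta=(\delta,0)$ converge to $0$ in norm. These guesses satisfy (22) for every $\nu$, with $v=\zeta$.

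**Proof.** *The operator.* Fix a smooth $\theta$ supported in $[-\frac14,\frac14]$ with $\theta'(0)=1$. Define $F(t,y)=K(t,y)+\big(0,(H_n(t,y_n))_n\big)$, where
$$H_n=\lambda\sigma_n\mu^2\theta(s),\qquad\mu=\mu_n(y_n)=(y_n^2+n^{-4})^{1/4},\qquad s=\frac{t/\sigma_n-1}\mu.$$
On $B_1(0)$ the function $H_n$ vanishes unless $t\in I_n=(\sigma_n/2,3\sigma_n/2)$, and these intervals are disjoint. We have
$$\partial_tH_n=\lambda\mu\theta'(s),\qquad\partial_{y_n}H_n=\lambda\sigma_n\mu\mu'\big(2\theta(s)-s\theta'(s)\big),\qquad|2\mu\mu'|\le1.$$

The map $F$ is smooth for $t\ne0$. If $(t,y)\to(0,\bar y)$ with $t\in I_n$, then $n\to\infty$ and $y_n\to0$, so $\mu\to0$. Hence $H_n=o(|t|)$ and $F'(t,y)\to K$. Thus $F$ is $C^1$ with $F'(0,\bar y)=K$.

For small $\lambda>0$, (23) holds. This gives (11), the injectivity of the derivatives and the uniqueness of the zero. Each $F'(w)-K$ has rank at most one, so $F'(w)$ is compact.

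*The first component.* Suppose that $w_k\to0$. Implied constants may now depend on $\delta$ and $\lambda$. If $t_k\in I_n$, Proposition 4 applies for large $k$, with only $a_n=\lambda\mu\theta'(s)$ possibly nonzero, with $D_n\asymp\sigma_n$, and with
$$q_n/\sigma_n=y_n+\lambda\mu^2\theta(s)-\lambda\mu\theta'(s)\,t_k/\sigma_n. \tag{26}$$
Since $|y_n|\le\mu^2$, we get $E=O\big(|t_k|(\tau_k^{-1}+\mu^2)\big)=o(|t_k|)$. If $t_k$ lies in no $I_n$, then $E=|t_k|/\tau_k$. By (25) and (10), $t_k\sim T_k$.

*Passage through $I_n$.* For large $n$, let $m$ be the first index with $T_m\le\sigma_n$, and put $N=N_m$. All following estimates are uniform in $m\le k\le m+2N$ as $n\to\infty$. By (9),
$$T_k/\sigma_n=1+O(\sigma_n^\vartheta),\qquad t_k\in I_n,\qquad\alpha_k\asymp\tau_k^{-1}\asymp N^{-1}\asymp\sigma_n.$$
Write $Y_k$ for the $n$-th $\ell^2$-coordinate of $w_k$, and $\hat\mu_k$, $s_k$ for the corresponding values of $\mu$, $s$. Then $1/n\le\hat\mu_k=o(1)$, and in particular $\sigma_n^\vartheta=o(\hat\mu_k^2)$. From (24) and (25),
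$$\hat\mu_{k+1}s_{k+1}=R_\infty\hat\mu_ks_k+O(\hat\mu_k^2), \tag{27}$$
$$Y_{k+1}-Y_k=-\alpha_kY_k-p_k\big(q_n/\sigma_n+o(\hat\mu_k)\big), \tag{28}$$
where $p_k=\tau_k\sigma_nD_n\varphi(\tau_kD_n^2)\asymp\sigma_n$.

By (26) and (28), $|Y_{k+1}-Y_k|=O(\sigma_n\hat\mu_k)=o(\hat\mu_k^2)$. Since $\mu_n^2$ is Lipschitz with constant one,
$$\mu_n(y)=\hat\mu_k(1+o(1))\qquad\text{for }y\text{ between }Y_k\text{ and }Y_{k+1}. \tag{29}$$
Now (27) reads $s_{k+1}=(R_\infty+o(1))s_k+o(1)$. We have $|s_m|\le n$ and $N\asymp4^n$, so $s_k=o(1)$ for $k\ge m+N$.

For these $k$, (26) gives $q_n/\sigma_n=-\lambda\hat\mu_k(1+o(1))$. Hence (28) gives $Y_{k+1}-Y_k\ge c'\hat\mu_k/N$, with $c'>0$ independent of $n$. Using (29) and $\mu_n(y)\ge|y|^{1/2}$, we obtain
$$\frac{c'}2\le\int_{Y_{m+N}}^{Y_{m+2N}}\frac{dy}{\mu_n(y)}\le2|Y_{m+N}|^{1/2}+2|Y_{m+2N}|^{1/2}.$$
This contradicts $w_k\to0$. □

For small $\eta$ and $\delta$, Proposition 2 and (18) show that these iterates stay in the ball and that their residuals tend to zero. They therefore converge weakly, but not strongly, to the solution.

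**Theorem 4.** Let $\alpha_k\tau_k\to\infty$ and
$$F(t,y)=\big(t,\ ((\sigma_n-t)y_n)_n\big).$$
This operator has the unique zero $0$ and satisfies the tangential cone condition on $B_{2\rho}(0)$ with $\eta=4\rho$. There is $\rho_1>0$ such that, for every small $\delta>0$, the exact-data iterates of (3) leave $B_{\rho_1}(0)$ for some $w_0=\zeta$ with $\|\zeta\|\le2\delta$. For power laws and any given $\nu$, this $\zeta$ can be chosen to satisfy (22) with $\|v\|\le2\delta$.

**Proof.** The Taylor remainder of $F$ is $(0,-(\tilde t-t)(\tilde y-y))$, and $|\tilde t-t|\le\|F(\tilde w)-F(w)\|$. This proves the tangential cone condition.

*The initial guess.* Given $\delta$, take $n$ large and put $\sigma=\sigma_n$. Let $m$ be the first index with $T_m\le4\sigma$, and set
$$N=N_m,\qquad\Lambda=\min\{\alpha_m\tau_m,\ 1/\alpha_m\},\qquad\zeta_n=\exp(-\sqrt\Lambda).$$
Let $\zeta$ have first component $\delta$ and $n$-th $\ell^2$-coordinate $\zeta_n$, with all others zero. As $n\to\infty$ we have $\Lambda\to\infty$. We may thus assume $\sigma,\zeta_n\le\delta$ and, by (9), $T_k\ge3\sigma$ for $k\le m+2N$. For power laws $\Lambda$ grows like a positive power of $1/\sigma$. Then $\sigma^{-2\nu}\zeta_n\to0$, which gives the assertion about (22).

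The iterates stay in the plane of these two coordinates, and we write $w_k=(t_k,Y_k)$. Suppose that $\|w_k\|\le\rho_1$ for all $k\le m+2N$. If $\rho_1$ is small, Proposition 4 applies from a fixed index $k_1$ on, with
$$a_n=-Y_k,\qquad D_n=\sigma-t_k,\qquad q_n=\sigma Y_k,\qquad E\le|t_k|/\tau_k+\rho_1^2\sigma.$$

*The first component.* During any fixed number of steps, $\|w_k\|=O(\delta)$. Hence $s_k=t_k/T_k-1$ is bounded at $k=k_1$, uniformly in $\delta$ and $n$. By (25),
$$|s_{k+1}|\le(|R_\infty|+o(1))|s_k|+o(1)+c\rho_1^2$$
as $k\to\infty$, with the same uniformity. For small $\rho_1$ there is therefore $k_2$, independent of $\delta$ and $n$, such that $|s_k|\le1/3$ for $k_2\le k\le m+2N$. In this range $t_k\ge2\sigma$. For $k\ge m$ we also have $t_k\le6\sigma$.

*The second component.* For $k_2\le k\le m+2N$ and small $\rho_1$, (24) gives $Y_{k+1}=M_kY_k+\alpha_k\zeta_n$ with
$$M_k\ge1-\alpha_k-ct_k^2+\tfrac12\tau_k\sigma(t_k-\sigma)\,\varphi\big(\tau_k(t_k-\sigma)^2\big). \tag{30}$$
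After enlarging $k_2$ we have $ct_k^2\le\alpha_k\le1/2$, so $M_k\ge0$.

For $k<k_2$, write $d_n=-\tau_k(\sigma-t_k)U$, where $U$ is the second component of $\varphi(\tau_kS_kS_k^*)F(w_k)$. It is a smooth function of $(t_k,Y_k,\sigma)$ that vanishes for $Y_k=0$. Hence $d_n=O(\delta|Y_k|)$ in these finitely many steps. Since $Y_0=\zeta_n$, we get $Y_{k_2}=\zeta_n(1+O(\delta))>0$ for small $\delta$. It follows that $Y_m\ge0$.

For $m\le k\le m+2N$ and large $n$, (6) and (30) give
$$M_k\ge1-2\alpha_m+c\min\{1,\tau_m\sigma^2\}\ge1+c\delta^2\Lambda\alpha_m.$$
Thus $Y_{m+N}\ge\zeta_n\sum_{k=m}^{m+N-1}\alpha_k\ge\zeta_n/2$. Since $\Lambda\alpha_m\le1$, the next $N$ steps yield
$$Y_{m+2N}\ge\tfrac12\exp\big(c\delta^2\Lambda-\sqrt\Lambda\big).$$
This exceeds $\rho_1$ for large $n$, a contradiction. □

## 5. Conclusions

Under (5), (8) and a tangential cone condition with a small constant, the local behaviour of the modified RK-type iteration is governed by $\alpha_k\tau_k$. For the power laws $\alpha_k=\tau_k^{-p}$, the method converges if $p>1$ and can be unstable if $p<1$. At the value $p=1$ proposed in [9] it is stable, and it converges for uniformly continuous $F'$ but not for every continuous $F'$. The threshold is the same for all RK methods satisfying (5). The variant (4) avoids it and has the optimal order for $0<\nu\le1/2$.

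The positive results use a priori stopping rules, and the largest admissible constant $\eta_0$ has not been determined. Methods with $|R_\infty|=1$, such as the trapezoidal rule, are not covered.

## 6. Appendix

**Proof of Proposition 4.** Let $\Gamma$ consist of small positively oriented circles around the poles of $\varphi$, whose closed discs avoid $[0,\infty)$. Since $\varphi$ is rational and $z\varphi(z)\to\omega$ as $z\to\infty$,
$$\varphi(z)=\frac1{2\pi i}\oint_\Gamma\frac{\varphi(\lambda)}{z-\lambda}\,d\lambda\quad(z\ge0),\qquad\frac1{2\pi i}\oint_\Gamma\varphi(\lambda)\,d\lambda=\omega.$$
Put $v=(1,a)$, $\tilde q=(0,q)$ and $\tilde D=0\oplus D$. Then $SS^*=vv^T+\tilde D^2$ and $r=tv+\tilde q$. For $\lambda\in\Gamma$ let
$$u^\lambda=(\tau SS^*-\lambda)^{-1}r,\qquad p^\lambda=t-\tau v^Tu^\lambda,\qquad J=(\tau\tilde D^2-\lambda)^{-1}.$$
The operator $J$ is diagonal, with $J_0=-1/\lambda$ and $|J_n|\le c/(1+\tau D_n^2)$. The equation for $u^\lambda$ gives
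$$u^\lambda=J(\tilde q+p^\lambda v),\qquad p^\lambda\big(\tau^{-1}+v^TJv\big)=t/\tau-v^TJ\tilde q.$$
Since $v^TJv=-1/\lambda+O(\|a\|^2)$, we obtain $p^\lambda=O(E)$ uniformly on $\Gamma$ when $\|a\|$ and $1/\tau$ are small.

Multiply by $\varphi(\lambda)/(2\pi i)$ and integrate over $\Gamma$. For $u=\varphi(\tau SS^*)r$ this gives
$$\tau v^Tu=\omega t+O(E),\qquad u_n=\varphi(\tau D_n^2)q_n+O\Big(\frac{|a_n|E}{1+\tau D_n^2}\Big).$$
Finally, $d=-\tau S^*u$ has the components $d_0=-\tau v^Tu$ and $d_n=-\tau D_nu_n$. Together with (6) this proves (24). □
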